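# Exploration Under Noise: One Robot with One Pebble Can Learn Any POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a robot with a single pebble can learn any partially observable Markov decision process (POMDP) with at most $n$ states in a polynomial number of moves. The robot has no reset and no teacher, and nothing is assumed about mixing, connectivity, or what the observations reveal. It outputs a model that predicts the outcome of every policy of a given horizon. It can also earn nearly the best reward rate that such policies can guarantee. Without the pebble, both tasks can take exponentially many moves.

We then consider unlabeled directed graphs in which moves are unreliable. If every node can be reached with reasonable probability, three pebbles suffice to map the graph exactly in polynomially many moves, and two do not. A team of $k$ robots without pebbles can need $2^{\Omega(n/k)}$ moves merely to visit every node.

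## 1 Introduction

Imagine a robot exploring a maze of one-way passages whose junctions all look alike. The floor is slippery, so the robot sometimes arrives at the wrong junction, and it is never told that this has happened. It may bring either a companion or a pebble. Which should it choose?

When moves are reliable, the companion is at least as good. Bender and Slonim [BS94] proved that two robots can map any strongly connected directed graph in polynomial time. Bender, Fernández, Ron, Sahai and Vadhan [BF+02] proved the same for one robot with one pebble, given a bound on the number of nodes. Both algorithms depend on exact repetition. In the first, one robot rejoins the other by copying its moves. In the second, the robot recovers its pebble by repeating a sequence of moves known to trace a cycle. Noise defeats both devices, and [BF+02] asks whether pebbles can help with unreliable moves or with POMDPs.

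In this paper we show that one pebble suffices for every finite POMDP. Given a bound $n$ on the number of states and a horizon $H$, the robot can do each of the following in polynomially many moves.

- It can learn a model that predicts the observations produced by every $H$-step policy (Theorem 9).
- It can earn nearly the best reward rate that $H$-step policies can guarantee from an unknown state (Theorem 10).
- If the states can reach one another with reasonable probability, it can learn a way of walking that finds every state quickly (Theorem 11).

We also determine the number of pebbles needed to map a noisy graph exactly in polynomially many moves: it is three (Theorems 13 and 14). Finally, there are noisy graphs that one robot with one pebble explores in polynomially many moves, while $n^{0.99}$ robots without pebbles need exponentially many (Theorem 15).

Our bounds count moves only, and the polynomials have large degree. Unlike the algorithms of [BS94, BF+02], ours uses exponential computation between moves. Section 5.3 shows that superpolynomial computation is unavoidable for exploring general POMDPs unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A known bound on $n$ is necessary even without noise [BS94].

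### 1.1 Related Work

Rivest and Schapire [RS93] learn deterministic automata without a reset, using a teacher who supplies counterexamples. Dean *et al.* [DA+95] allow noisy observations but keep the moves deterministic. Basye, Dean and Vitter [BDV97] allow errors of movement in graphs that contain recognizable landmarks.

Learning a general POMDP takes exponentially many samples even with a reset, because the environment may hide a combination lock [KAL16]. Polynomial bounds are known when the observations reveal enough about the state [JKKL20, LCSJ22, GMR22, CBM23]. All of these results use resets. Even-Dar, Kakade and Mansour [EKM05] dispense with resets in connected POMDPs, at a cost exponential in the horizon. Jordan and Kamgarpour [JK26] learn from one trajectory under a minorization condition.

The results closest to ours give the learner extra feedback. Lee, Agarwal, Dann and Zhang [LADZ23] learn any episodic POMDP if the names of all visited states are revealed after each episode. Guo *et al.* [GC+23] instead let the learner draw further observations from the visited states. They show that this feedback does not suffice for all POMDPs. Kakade *et al.* [KKMZ23] study hidden Markov models with access to conditional distributions. A pebble provides no state names and no ability to rewind. It marks one state at a time, and the robot can reuse it only by finding it again.

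Several of our tools are borrowed. Lemmas 3 and 4 use the maximum-determinant argument behind Auerbach bases and barycentric spanners [AK08], which Golowich, Moitra and Rohatgi [GMR22] apply to observable POMDPs. Weighting models by a fractional power of the likelihood follows Zhang [Zha06]. Combining such weights with a decoupling inequality follows Agarwal and Zhang [AZ22]. The telescoping in Lemma 5 resembles that of [JKKL20, LCSJ22], and the counting in Lemma 1 is in the spirit of Kac's recurrence theorem [Kac47]. The twisted graph of Section 6.2 is a simple relative of those of Cai, Fürer and Immerman [CFI92].

### 1.2 Outline of the Learning Algorithm

The first difficulty is to avoid losing the pebble. A walk, however long, contains at most $n$ last visits to states. A pebble dropped at a random time of a long walk is therefore almost always seen again.

The second difficulty is to learn something from that sighting. The robot notes what happened just before it dropped the pebble and what happened just before it found the pebble. We call this pair of short histories an *echo*. The probability of an echo is nearly an inner product of the distributions over hidden states to which its two histories lead. This holds whether or not the walk mixes. Consequently, two environments with similar echoes are related by approximate linear translations of their hidden states.

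The third difficulty is to decide where to walk. Every candidate model has a *tour*, a mixture of at most $n^2$ policies that exercises all of its behavior. The robot mixes the tours of the plausible candidates. There may be exponentially many candidates, but a dimension argument shows that the mixture covers most of their tours in the true environment. A candidate whose tour is covered, and which predicts the echoes correctly, must be correct for every policy.

## 2 Preliminaries

Let $A$ be a set of $d$ actions and $O$ a finite set of observations. An *environment* $M$ has a set $S$ of at most $n$ states, a start state, and a nonnegative $S\times S$ matrix $P_c$ for each *symbol* $c=(a,o)\in A\times O$. The entry $P_{(a,o)}(u,v)$ is the probability that action $a$, taken at $u$, leads to $v$ and produces $o$. Thus $\sum_oP_{(a,o)}$ is stochastic. Taking an action is a *move*.

The robot knows $n$, $A$ and $O$. It may drop a pebble at its current state. It sees the pebble whenever it is in that state, and may then pick it up. Pebbles do not affect transitions. When there are several, they are distinguishable.

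A *history* is a string $x=c_1\cdots c_h$ of symbols. We put $P_x=P_{c_1}\cdots P_{c_h}$ and write $\Lambda$ for the empty history. Given a distribution $\mu$ on $S$, written as a row vector, put
$$m_x=\mu P_x .$$
Then $m_x\mathbf 1$ is the probability of the observations of $x$ when its actions are taken from $\mu$. Hats denote the corresponding objects for a second environment $\hat M$, also with at most $n$ states. For row vectors and measures, $\|\cdot\|$ is the $\ell_1$ norm. For matrices it is the largest absolute row sum, so that $\|u\Psi\|\le\|u\|\,\|\Psi\|$.

Fix a horizon $H\ge1$. A *plan* $\pi$ assigns an action to every history of length less than $H$. We write $x\in\pi$ if $x$ has length less than $H$ and its actions agree with $\pi$. The histories of length exactly $H$ that agree with $\pi$ are its *outcomes*. A *mixture* is a distribution over plans. Define
$$\operatorname{dist}\big((M,\mu),(\hat M,\hat\mu)\big)=\max_\pi\ \frac12\sum_{x\text{ an outcome of }\pi}|m_x\mathbf 1-\hat m_x\mathbf 1| .$$

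The robot walks in *blocks* of at most $H$ moves. A *rule* $\rho$ is a randomized procedure for performing one block. It chooses actions, and decides when to stop, using only fresh coins and the history of that block. Let $\rho(x)$ be the probability that it chooses the actions of $x$ and then stops, when given the observations of $x$. A block started at $u$ has history $x$ and ends at $v$ with probability $\rho(x)P_x(u,v)$. The transition matrix of a block is $Q=\sum_x\rho(x)P_x$.

Throughout, $B=H(d+1)^2$. Note that $B\ge4$.

## 3 Using a Pebble to Compare Histories

The learning algorithm uses its pebble only through the following procedure.

```
Round(ρ, R):
  choose I uniformly from {1, ..., R}
  perform R blocks of rule ρ, with histories Y_1, ..., Y_R
      drop the pebble at the end of block I
      pick it up at the end of the first later block J
          that ends in the pebble's state
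  if there is no such J, the pebble is lost
  otherwise the echo is (Y_I, Y_J)
```

Suppose that the round starts from a distribution $\beta$. Put
$$\mu=\frac1R\sum_{i=0}^{R-1}\beta Q^i,\qquad \nu=\mu Q=\sum_x\rho(x)m_x ,$$
$$W(x,y)=\rho(x)\rho(y)\sum_{v:\ \nu(v)>0}\frac{m_x(v)\,m_y(v)}{\nu(v)} .\tag{1}$$
Thus $\mu$ and $\nu$ are the distributions of the state before and after block $I$. Also $\sum_yW(x,y)=\rho(x)m_x\mathbf 1$, so $W$ is a probability distribution.

**Lemma 1** *The pebble is lost with probability at most $n/R$. The distribution of the echo, with loss counted as an extra value, is within $4n/R$ of $W$ in $\ell_1$.*

**Proof:** Let $X_i$ be the state after block $i$. The walk is independent of $I$. The pebble is lost only if $I$ is the last index in $\{1,\dots,R\}$ at which some state occurs. There are at most $n$ such indices, which proves the first claim.

Imagine that the walk continues forever, and let $J\le\infty$ be the first index after $I$ with $X_J=X_I$. Let $b_v(y)$ be the probability that a walk from $v$ has a block ending at $v$ and that the first such block has history $y$. By the Markov property,
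$$\Pr[Y_I=x,\ X_I=v,\ J<\infty,\ Y_J=y]=\rho(x)m_x(v)\,b_v(y).\tag{2}$$

Put $z(v,y)=\Pr[J\le R,\ X_J=v,\ Y_J=y]$. Summing (2) over $x$ gives $z(v,y)\le\nu(v)b_v(y)$. For a fixed walk, different values of $I$ cannot give the same finite $J$. Hence
$$z(v,y)\le\frac1R\,\mathbb E\,\#\{1\le j\le R: X_j=v,\ Y_j=y\}=\rho(y)m_y(v).$$
Both upper bounds on $z$ have total mass at most 1, and $z$ has mass at least $1-n/R$. Therefore
$$\sum_{v,y}|\nu(v)b_v(y)-\rho(y)m_y(v)|\le 2n/R .$$

Let $W'(x,y)$ be the sum of (2) over $v$. Since $\sum_x\rho(x)m_x(v)=\nu(v)$, the last inequality gives $\|W'-W\|\le2n/R$. On pairs of histories, the distribution of the echo is bounded by $W'$ and has mass at least $1-n/R$. Including the value for loss, it is therefore within $2n/R$ of $W'$. □

Equation (1) is an inner product. We use this fact to translate between the states of two environments with similar echoes.

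**Lemma 2** *Let $W$ and $\hat W$ be defined by (1) from the same rule $\rho$. Suppose that $\|W-\hat W\|\le\kappa$, where $0<\kappa\le1$. Then there are real matrices $\Phi$ and $\Psi$ such that*
$$\sum_x\rho(x)\|m_x\Phi-\hat m_x\|\le\sqrt{n\kappa},\qquad \sum_x\rho(x)\|\hat m_x\Psi-m_x\|\le5\sqrt n\,\kappa^{1/4},$$
*and such that $\Psi\mathbf 1=\mathbf 1$ and $\|\Psi\|\le3\sqrt n\,\kappa^{-1/4}$.*

**Proof:** On vectors supported where $\nu>0$, consider the dual norms
$$|f|_\nu=\Big(\sum_v\nu(v)f(v)^2\Big)^{1/2},\qquad |z|_*=\Big(\sum_vz(v)^2/\nu(v)\Big)^{1/2}.$$
Define the same norms for $\hat M$ using $\hat\nu$. For a function $g$ from histories to $[-1,1]$, let $z_g=\sum_x\rho(x)g(x)m_x$. Then $|z_g|_*^2=\sum_{x,y}g(x)g(y)W(x,y)$. Hence $|z_g|_*^2$ and $|\hat z_g|_*^2$ differ by at most $\kappa$, and their square roots differ by at most $\sqrt\kappa$.

Fix a state $w$ of $\hat M$, and put $s=\sqrt{\hat\nu(w)}$. Note that $\hat z_g(w)\le s|\hat z_g|_*$. By the minimax theorem,
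$$\min_{|f|_\nu\le s}\sum_x\rho(x)|\hat m_x(w)-m_xf|
=\min_f\max_g\big(\hat z_g(w)-z_gf\big)
=\max_g\big(\hat z_g(w)-s|z_g|_*\big)\le s\sqrt\kappa .$$
Take a minimizing $f$ as column $w$ of $\Phi$. Since $\sum_w\sqrt{\hat\nu(w)}\le\sqrt n$, the first inequality follows.

Call $\sum_x\rho(x)\|\hat m_x\Psi-m_x\|$ the *error* of $\Psi$. Exchanging the two environments gives a matrix $\Psi_0$ of error at most $\sqrt{n\kappa}$ such that $\sum_w\hat\nu(w)\Psi_0(w,v)^2\le\nu(v)$ for every $v$. Obtain $\Psi_1$ by setting to zero every entry with $|\Psi_0(w,v)|>\kappa^{-1/4}\sqrt{\nu(v)}$. Then $\|\Psi_1\|\le\sqrt n\,\kappa^{-1/4}$. The error increases by at most
$$\sum_{(w,v)\text{ changed}}\hat\nu(w)|\Psi_0(w,v)|\le\sum_v\kappa^{1/4}\sqrt{\nu(v)}\le\sqrt n\,\kappa^{1/4}.$$
So $\Psi_1$ has error at most $2\sqrt n\,\kappa^{1/4}$.

Finally, obtain $\Psi$ by adding $\mathbf 1-\Psi_1\mathbf 1$ to one column of $\Psi_1$. Then $\Psi\mathbf 1=\mathbf 1$ and $\|\Psi\|\le2\|\Psi_1\|+1$. The marginals of $W$ and $\hat W$ give $\sum_x\rho(x)|m_x\mathbf 1-\hat m_x\mathbf 1|\le\kappa$. Hence this last change increases the error by at most
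$$\sum_x\rho(x)|\hat m_x\mathbf 1-\hat m_x\Psi_1\mathbf 1|\le\kappa+2\sqrt n\,\kappa^{1/4}.$$
The stated bounds follow. □

## 4 Tours

Lemma 2 concerns only histories that the rule is likely to produce. To extend it to other histories, we need a notion of one mixture covering another.

**Definition:** Fix $M$ and $\mu$. For a column vector $f$, let $N_\pi(f)=\sum_{x\in\pi}|m_xf|$. For a mixture $\sigma$, let $N_\sigma=\mathbb E_{\pi\sim\sigma}N_\pi$. The *covering ratio* $C(\tau,\sigma)$ is the least $C\le\infty$ such that $N_\tau(f)\le C\,N_\sigma(f)$ for all $f$.

Since $N_\pi(\mathbf 1)=H$ for every plan, covering ratios are at least 1. The next lemma says that a mixture covers most of its own components, however many there are.

**Lemma 3** *If $\sigma=\sum_jw_j\tau_j$ is a convex combination of mixtures with positive weights, then $\sum_jw_j\,C(\tau_j,\sigma)\le n$.*

**Proof:** Every seminorm $N_{\tau_j}$ vanishes on the kernel of $N_\sigma$. Pass to the quotient by this kernel, which has some dimension $k\le n$. Choose $f_1,\dots,f_k$ in the unit ball of $N_\sigma$ with the largest absolute determinant. By Cramer's rule, every $f$ equals $\sum_ia_if_i$ with $|a_i|\le N_\sigma(f)$. Hence $C(\tau_j,\sigma)\le\sum_iN_{\tau_j}(f_i)$. The weighted average of these bounds is $\sum_iN_\sigma(f_i)\le n$. □

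**Lemma 4** *Every environment $\hat M$ has a mixture $\tau$, called its* tour, *such that $\hat C(\pi,\tau)\le n^2$ for every plan $\pi$ and every distribution $\hat\mu$.*

**Proof:** Consider the matrices $\sum_{x\in\pi}\pm\hat P_x$, over all plans and all choices of signs. They span a space of dimension $k\le n^2$. Choose $k$ of them, $Z_1,\dots,Z_k$, with the largest absolute determinant in this space, and let $\pi_1,\dots,\pi_k$ be their plans. By Cramer's rule, every matrix in the family is a combination of the $Z_i$ with coefficients in $[-1,1]$.

Let $\tau$ be uniform on $\pi_1,\dots,\pi_k$. Given $\pi$, $\hat\mu$ and $f$, a suitable choice of signs gives a matrix $Z$ with
$$\hat N_\pi(f)=\hat\mu Zf\le\sum_i|\hat\mu Z_if|\le\sum_i\hat N_{\pi_i}(f)=k\hat N_\tau(f).\qquad\square$$

### 4.1 Using a Tour to Verify a Model

For a nonnegative function $\varphi$ on histories, put
$$\langle\varphi\rangle_\sigma=\mathbb E_{\pi\sim\sigma}\sum_{x\in\pi}\Big(\varphi(x)+\sum_{c\in A\times O}\varphi(xc)\Big).$$
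A rule $\rho$ *$L$-probes* $\sigma$ if $\langle\varphi\rangle_\sigma\le L\sum_x\rho(x)\varphi(x)$ for all such $\varphi$. The following rule satisfies this with equality for $L=H(d+1)$, so it $B$-probes $\sigma$.

```
Probe(σ):
  draw a plan π from σ, and h uniformly from {0, ..., H-1}
  follow π for h moves
  choose uniformly among d+1 options:
      stop, or take one of the d actions and then stop
```

Suppose that $\varphi(x)=\|m_xD\|$ for a matrix $D$. Then $\varphi(x)$ and $\varphi(xc)=\|m_xP_cD\|$ are sums of terms $|m_xf|$ with $f$ independent of $x$. For such a function,
$$\langle\varphi\rangle_\tau\le C(\tau,\sigma)\langle\varphi\rangle_\sigma.\tag{3}$$
The error of a translation is not of this form, because it involves both environments. Nevertheless, covering in just one of them controls it.

**Lemma 5** *Let $\Phi$ be any matrix and let $e(x)=\|m_x\Phi-\hat m_x\|$. If the ratio $C=C(\tau,\sigma)$, computed in $(M,\mu)$, is finite, then $\langle e\rangle_\tau\le BC\langle e\rangle_\sigma$.*

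**Proof:** Put $E_x=m_x\Phi-\hat m_x$ and $\Delta_c=P_c\Phi-\Phi\hat P_c$. Then
$$E_{xc}=E_x\hat P_c+m_x\Delta_c.\tag{4}$$
For every action $a$ we have $\sum_o\|E_x\hat P_{(a,o)}\|\le e(x)$.

Let $D(x)=\sum_c\|m_x\Delta_c\|$ and $D_\pi=\sum_{x\in\pi}D(x)$, and extend the latter to mixtures by averaging. By (4), $D(x)\le d\,e(x)+\sum_ce(xc)$. Since $D(x)$ is a sum of terms $|m_xf|$,
$$D_\tau\le C\,D_\sigma\le Cd\,\langle e\rangle_\sigma .$$

Now fix a plan $\pi$. By (4), the sum of $e$ over its histories of length $h+1$ is at most the sum of $e+D$ over those of length $h$. So the sum of $e$ at each length is at most $e(\Lambda)+D_\pi$. Also by (4), $\sum_ce(xc)\le d\,e(x)+D(x)$. Therefore
$$\langle e\rangle_\pi\le(d+1)\big(He(\Lambda)+(H-1)D_\pi\big)+D_\pi\le H(d+1)\big(e(\Lambda)+D_\pi\big).$$
Average over $\pi\sim\tau$, and use $e(\Lambda)\le\langle e\rangle_\sigma$ and $C\ge1$. □

The next theorem is the main step. We apply Lemma 5 first in the true environment, to pass from $\sigma$ to the candidate's tour. We then apply it in the candidate, to pass from the tour to every plan.

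**Theorem 6** *Let $\rho$ be a rule that $L$-probes $\sigma$, and let $\kappa=\|W-\hat W\|$. Let $\tau$ be the tour of $\hat M$, and suppose that $C=C(\tau,\sigma)$, computed in $(M,\mu)$, is finite. Put*
$$\xi=5B^2n^3LC\kappa^{1/4}.$$
*Then:*

1. *$\operatorname{dist}\big((M,\mu),(\hat M,\hat\mu)\big)\le\xi$.*
2. *For every state $v$ of $M$, every plan started from $\mu$ visits $v$ within $H-1$ moves with probability at most $n^2CL\,\nu(v)+2\xi$.*

**Proof:** Both claims are trivial if $\kappa>1$. The argument below works with any upper bound on $\kappa$ in $(0,1]$, so the case $\kappa=0$ follows by a limit. Assume then that $0<\kappa\le1$. Take $\Phi$ and $\Psi$ from Lemma 2, and put
$$e(x)=\|m_x\Phi-\hat m_x\|,\qquad \hat e(x)=\|\hat m_x\Psi-m_x\|,\qquad u(x)=\|m_x\Phi\Psi-m_x\| .$$
The triangle inequality gives $u\le\|\Psi\|e+\hat e$ and $\hat e\le\|\Psi\|e+u$.

Let $\theta=Ln\kappa^{1/4}$. By Lemma 2, $\|\Psi\|\langle e\rangle_\sigma\le3\theta$ and $\langle\hat e\rangle_\sigma\le5\theta$. Hence $\langle u\rangle_\sigma\le8\theta$. Applying Lemma 5 to $e$ and (3) to $u$, we obtain
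$$\langle\hat e\rangle_\tau\le\|\Psi\|\langle e\rangle_\tau+\langle u\rangle_\tau\le3BC\theta+8C\theta\le5BC\theta .$$
Now apply Lemma 5 to $\Psi$, with the environments exchanged. By Lemma 4, every plan $\pi$ satisfies
$$\langle\hat e\rangle_\pi\le Bn^2\langle\hat e\rangle_\tau\le\xi.\tag{5}$$

Since $\Psi\mathbf 1=\mathbf 1$, we have $|\hat m_x\mathbf 1-m_x\mathbf 1|\le\hat e(x)$. Every outcome of $\pi$ is counted in $\langle\hat e\rangle_\pi$, so the first claim follows.

For the second claim, let $\psi$ be column $v$ of $\Psi$, and let $\mathbf 1_v$ be the indicator of $v$. Then $|\hat m_x\psi-m_x\mathbf 1_v|\le\hat e(x)$. The probability of a visit is at most the expected number of visits, $N_\pi(\mathbf 1_v)$. By (5) and Lemma 4,
$$N_\pi(\mathbf 1_v)\le\hat N_\pi(\psi)+\xi\le n^2\hat N_\tau(\psi)+\xi\le n^2N_\tau(\mathbf 1_v)+2\xi .$$
Finally, $N_\tau(\mathbf 1_v)\le C\,N_\sigma(\mathbf 1_v)\le CL\sum_x\rho(x)m_x(v)=CL\,\nu(v)$. □

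## 5 Learning a Model

Fix $\epsilon,\delta,\lambda\in(0,1]$ and a budget of $T$ moves. Let $q=2n|O|T$. The set $\mathcal M$ of *candidates* consists of all environments on $\{1,\dots,n\}$, with start state 1, whose matrix entries are positive multiples of $1/q$. Put
$$\Gamma=1+n^2d|O|\ln q,\qquad K=\left\lceil\frac{432\,\Gamma}{\delta}\Big(\frac{15B^3n^4}{\lambda\delta\epsilon}\Big)^{8}\right\rceil,\qquad R=\Big\lfloor\frac T{KH}\Big\rfloor .$$
Note that $\Gamma\ge1+\ln|\mathcal M|$. Since $K$ grows only logarithmically with $T$, we have $R\ge3nK/\delta$ whenever $T$ exceeds a fixed polynomial in $n,d,|O|,H,1/\epsilon,1/\delta$ and $1/\lambda$. We assume that it does.

The robot's *record* lists its random choices, actions, observations and pebble sightings. The work rule in the algorithm below may be any rule determined by the record so far. We need it only in Section 5.1; elsewhere $\lambda=1$.

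```
Learn-Model(λ):
  for t = 1, ..., K:
      give each candidate a weight w_t proportional to the square root
          of the probability of the record so far in that candidate
      σ_t := the mixture of the candidates' tours with weights w_t
      ρ_t := the rule that performs Probe(σ_t) with probability λ,
          and the work rule otherwise
      Round(ρ_t, R)
      if the pebble is lost, stop
```

The weights sum to 1, and $\rho_t$ $(B/\lambda)$-probes $\sigma_t$. Identify $S$ with a subset of $\{1,\dots,n\}$ so that the start state is 1. Every record possible in $M$ is then possible in every candidate, so all weights are positive.

Let $\chi_t$ indicate that round $t$ begins. At that moment the robot holds the pebble. Let $\beta_t$ be the distribution of its state in $M$ given the record. Together with $\rho_t$, this defines $\mu_t$, $\nu_t$ and $W_t$ as in Section 3. Each candidate $\hat M$ likewise defines $\hat\beta_t$, $\hat\mu_t$ and $\hat W_t$, which the robot can compute. Let $\kappa_t(\hat M)=\|W_t-\hat W_t\|$.

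**Lemma 7** *We have* $\ \mathbb E\sum_{t=1}^K\chi_t\sum_{\hat M}w_t(\hat M)\,\kappa_t(\hat M)^2\le144\,\Gamma$.

**Proof:** Let $\mathcal L_t(\cdot)$ be the probability, in a given environment, of the record of the first $t$ rounds. The record stays fixed once the algorithm stops. Put
$$Z_t=\frac1{|\mathcal M|}\sum_{\hat M}\sqrt{\mathcal L_t(\hat M)/\mathcal L_t(M)},\qquad Z_0=1 .$$

We first bound $Z_K$ from below. Pad $M$ to $n$ states with unreachable ones, and replace each entry $p$ by $(\lfloor(q-n|O|)p\rfloor+1)/q$. For each state and action the new entries sum to at most 1; add the deficit to one of them. This gives a candidate $M^\circ$ whose entries are at least $1-1/(2T)$ times those of $M$. The probability of a record is a sum, over state sequences, of products of at most $T$ entries and of factors that do not depend on the environment. Hence $\mathcal L_K(M^\circ)\ge\mathcal L_K(M)/2$, and $\ln Z_K\ge-\Gamma$.

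Now condition on a record with $\chi_t=1$. Let $p$ and $\hat p$ be the distributions of the record of round $t$ in $M$ and in $\hat M$. Let $h_t(\hat M)=1-\sum\sqrt{p\hat p}$. The conditional expectation of $Z_t/Z_{t-1}$ is $1-\sum_{\hat M}w_t(\hat M)h_t(\hat M)$. Using $\ln y\le y-1$ and summing over $t$, we obtain
$$\mathbb E\sum_t\chi_t\sum_{\hat M}w_t(\hat M)h_t(\hat M)\le-\mathbb E\ln Z_K\le\Gamma .$$

By Cauchy–Schwarz, $\|p-\hat p\|^2\le8h_t(\hat M)$. The echo is a function of the record, so Lemma 1, applied in both environments, gives $\kappa_t\le\|p-\hat p\|+8n/R$. Thus $\kappa_t^2\le16h_t+128n^2/R^2$. Since $R\ge nK$, the expectation in the lemma is at most $16\Gamma+128\le144\Gamma$. □

**Corollary 8** *Choose $t$ uniformly from $\{1,\dots,K\}$, and draw $\hat M$ from $w_t$ if round $t$ begins. With probability at least $1-\delta$, round $t$ begins and the quantities of Theorem 6 for that round, with $L=B/\lambda$, satisfy $C\le3n/\delta$ and $\xi\le\epsilon$.*

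**Proof:** By Lemma 1, the pebble is lost with probability at most $Kn/R\le\delta/3$. By Lemma 3 and Markov's inequality, $C>3n/\delta$ with probability at most $\delta/3$. By Lemma 7, $\kappa^2>432\Gamma/(\delta K)$ with probability at most $\delta/3$. If none of these events occurs, then $\kappa^{1/4}\le\lambda\delta\epsilon/(15B^3n^4)$, and so $\xi\le\epsilon$. □

**Theorem 9** *There is an algorithm for one robot with one pebble that halts within $\operatorname{poly}(n,d,|O|,H,1/\epsilon,1/\delta)$ moves in every environment $M$ with at most $n$ states. With probability at least $1-\delta$, it keeps its pebble and outputs an environment $\hat M$ and a distribution $\hat\mu$ such that*
$$\operatorname{dist}\big((M,\mu),(\hat M,\hat\mu)\big)\le\epsilon .$$
*Here $\mu$ is the distribution of the robot's final state, given everything that precedes a closing walk. This walk has no influence on the output.*

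**Proof:** The robot chooses $t$ uniformly and runs $t-1$ rounds of **Learn-Model**(1). It draws $\hat M$ from $w_t$ and outputs $(\hat M,\hat\mu_t)$. The closing walk consists of $i$ blocks of $\rho_t$, where $i$ is uniform in $\{0,\dots,R-1\}$. The final state then has distribution $\mu_t$. Apply Corollary 8 and Theorem 6. □

Theorem 9 includes the usual episodic guarantee. If some action restarts the environment, use horizon $H+1$ and consider plans that begin with this action. The output then predicts every $H$-step policy from the true initial distribution.

### 5.1 Earning Rewards While Learning

Suppose that each symbol carries a known reward in $[0,1]$. Let $V_\pi(s)$ be the expected reward per move of plan $\pi$ started at state $s$, and put
$$g_H=\min_\beta\max_\pi\ \beta V_\pi=\max_\sigma\min_s\ V_\sigma(s).$$
The two expressions agree by the minimax theorem. Thus $g_H$ is the best rate over $H$ moves that can be guaranteed by someone who knows the environment but not the current state. Kearns and Singh [KS02] use a comparable benchmark when states are observed. No learner can always compete with the optimum from the start state, since its first move may be an irreversible mistake.

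**Theorem 10** *For every $T\ge\operatorname{poly}(n,d,|O|,H,1/\epsilon)$, one robot with one pebble can earn expected reward at least $(g_H-\epsilon)T$ within $T$ moves in every environment with at most $n$ states.*

**Proof:** We prove the bound with $6\epsilon$ in place of $\epsilon$. Run **Learn-Model** with $\lambda=\delta=\epsilon$. The work rule draws a candidate $\hat M$ from $w_t$, draws a plan from a mixture $\alpha_{\hat M}$, and follows that plan for $H$ moves.

We want each $\alpha_{\hat M}$ to be optimal in $\hat M$ from $\hat\mu_t$, which itself depends on the tuple $(\alpha_{\hat M})$. This dependence is continuous, and the optimal mixtures from a given distribution form a nonempty convex set. Kakutani's theorem therefore gives a tuple in which every $\alpha_{\hat M}$ is optimal. By continuity, a search through rational tuples finds one in which each is within $\epsilon$ of optimal. The robot uses that tuple.

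The average distribution of the state at the start of a block in round $t$ is $\mu_t$. Hence, given the earlier record, the expected reward of the round is at least
$$(1-\epsilon)RH\sum_{\hat M}w_t(\hat M)\,\mu_tV_{\alpha_{\hat M}} .$$
In the event of Corollary 8, the value of every plan differs by at most $\epsilon$ between $(M,\mu_t)$ and $(\hat M,\hat\mu_t)$. In that event
$$\mu_tV_{\alpha_{\hat M}}\ge\max_\pi\mu_tV_\pi-3\epsilon\ge g_H-3\epsilon .$$
Rewards are nonnegative, and $KRH\ge(1-\epsilon)T$ because $R\ge1/\epsilon$. The expected total is therefore at least $(1-\epsilon)^3(g_H-3\epsilon)T\ge(g_H-6\epsilon)T$. □

### 5.2 Finding Every State

**Definition:** An environment is *$(H,p)$-connected* if, for all states $u$ and $v$, some plan started at $u$ visits $v$ within $H-1$ moves with probability at least $p$.

The plan may depend on $u$, $v$ and the environment, and the robot is not told what it is. Every strongly connected graph with reliable moves, including a combination lock, is $(n,1)$-connected.

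**Theorem 11** *In an $(H,p)$-connected environment, one robot with one pebble can halt within $\operatorname{poly}(n,d,|O|,H,1/p,1/\delta)$ moves so that the following holds with probability at least $1-\delta$. It has its pebble, and it knows a rule whose blocks lead from any state to any other in expected $\operatorname{poly}(n,d,H,1/p,1/\delta)$ moves.*

**Proof:** Take $\lambda=1$ and $\epsilon=p/(4n)$. Put $\omega=p^2\delta/(6n^5B^2H)$, and choose $T$ large enough that $R\ge4n/\omega$. The robot chooses $t$ uniformly, runs $t-1$ rounds, and outputs $\rho_t$. Assume the event of Corollary 8, and omit the subscript $t$.

Some state $u$ has $\mu(u)\ge1/n$. So for every $v$, some plan started from $\mu$ visits $v$ within $H-1$ moves with probability at least $p/n$. The second part of Theorem 6 gives $\nu(v)\ge p\delta/(6n^4B)$ for every $v$.

Call a pair $(u,u')$ *heavy* if $\sum_cP_c(u,u')\ge p/(nH)$. The probability that any of $H-1$ moves follows a pair that is not heavy is less than $p$. Hence the heavy pairs form a strongly connected graph. The rule $B$-probes a mixture, and $\Lambda$ belongs to every plan, so $Q(u,u')\ge\sum_cP_c(u,u')/B$. Thus $\nu(u)Q(u,u')\ge\omega$ for every heavy pair.

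Fix $v$. Let $h(u)$ be the expected hitting time of $v$ from $u$ in the chain $Q$, and let $h^*=\max_uh(u)$. Then $h(v)=0$, and $h-Qh=1$ at all other states. By the definition of $\nu$, we have $\|\nu Q-\nu\|\le2/R$. Therefore
$$\sum_{u,u'}\nu(u)Q(u,u')\big(h(u)-h(u')\big)^2=2\sum_u\nu(u)h(u)\,(h-Qh)(u)+(\nu Q-\nu)h^2\le2h^*+\frac{2(h^*)^2}R .$$
Take a simple path of heavy pairs from a maximizer of $h$ to $v$. By Cauchy–Schwarz along this path, the left side is at least $\omega(h^*)^2/n$. Since $R\ge4n/\omega$, it follows that $h^*\le4n/\omega$. Each block has at most $H$ moves. □

### 5.3 The Cost of Computation

Optimal planning is hard even in a known POMDP [PT87]. A standard kind of reduction shows that the pebble does not make exploration computationally easy.

**Proposition 12** *If the robot of Theorem 11 and its output rule could be implemented in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

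**Proof:** Given a CNF formula of size $s$ with $c$ clauses, build a chain of $cs+1$ stages with no observations. The first move of a stage selects a hidden uniformly random clause. The following moves spell a truth assignment, while the state records whether that clause has been satisfied. If it has, the robot enters the next stage; otherwise it returns to the start. A goal state follows the last stage and leads back to the start. Delete unreachable states.

If the formula is satisfiable, this environment is $(H,1/c)$-connected for a polynomial $H$. The robot then reaches the goal in polynomial time with probability at least $2/3$.

Suppose that the formula is unsatisfiable. No state repeats during one attempt from the start. So the pebble can give information about the clause in at most one stage, the one where it lay when the attempt began. Each other stage is passed with conditional probability at most $1-1/c$, and the attempt succeeds with probability at most $e^{-s}$. Simulating the robot therefore decides satisfiability. □

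## 6 Mapping Noisy Graphs

We return to the setting of [BS94]. Let $G$ be a strongly connected directed graph with at most $n$ indistinguishable nodes, each having outgoing edges labeled $0,\dots,d-1$. A *noisy graph* is an environment on the nodes of $G$ with no observations, in which action $a$ follows the edge labeled $a$ with probability at least $2/3$. The remaining probability may be spread over the nodes in any fixed way, depending on the node and the label. To *map* the noisy graph is to output a graph isomorphic to $G$, with its edge labels.

Noise can make a node exponentially hard to reach even for a robot that has a map. We therefore assume $(H,p)$-connectivity, with $H$ and $p$ known.

### 6.1 An Algorithm with Three Pebbles

We use the following theorem of [BF+02]. When moves are reliable and the bound $n$ is known, a deterministic robot with one pebble maps every such graph $G$ within $N=\operatorname{poly}(n,d)$ moves.

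**Theorem 13** *One robot with three pebbles can map every $(H,p)$-connected noisy graph, with probability at least $1-\delta$, in $\operatorname{poly}(n,d,H,1/p,1/\delta)$ moves.*

**Proof:** The robot first runs the algorithm of Theorem 11 with failure probability $\delta/3$. If this succeeds, it can go to any dropped pebble in polynomially many expected moves.

It then simulates the algorithm of [BF+02] on $G$. One pebble serves as that algorithm's pebble. A second pebble, *here*, marks the position of the simulated robot. All simulated pebble operations are carried out at this node. The third pebble, *next*, is used to simulate moves.

```
Reliable-Move(a):
  repeat
      go to here, take action a, and drop next
      k times: go to here, take action a, and note whether next is seen
      if next was seen more than k/2 times
          then go to here and pick it up
               go to next, exchange the two names, and return
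          else go to next and pick it up
```

If *next* lies at the head of the intended edge, each trial sees it with probability at least $2/3$. Otherwise each trial sees it with probability at most $1/3$. By Hoeffding's inequality, the vote errs with probability at most $e^{-k/18}$.

Consider the simulation until it finishes or a vote errs. Each iteration places *next* correctly with probability at least $2/3$, and then either completes a simulated move or errs. The expected number of iterations is thus at most $3N/2$. For $k=O(\log(N/\delta))$, the probability of any error is at most $\delta/3$. The expected number of moves is polynomial. By Markov's inequality, a polynomial cutoff adds at most $\delta/3$ to the probability of failure. □

### 6.2 Limitations of Two Pebbles

For $n=16z$ and $\theta\in\{0,1\}$, let $G_\theta$ have nodes $(i,b)\in\mathbb Z_{8z}\times\mathbb Z_2$. We call $i$ the *column* of the node. The edge labeled $a\in\{0,1\}$ leads from $(i,b)$ to
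$$(i+1,\ b+a+\theta\cdot[i=0]).$$
The edges labeled 0 form two cycles in $G_0$ and one in $G_1$, so the graphs are not isomorphic.

Fix $0<\eta\le1/3$. Each move independently *slips* with probability $2\eta$, which means that its label is replaced by a fair coin. Thus the wrong edge is taken with probability $\eta$. Any sequence of labels reaches its intended endpoint with probability at least $1/2$. Both noisy graphs are therefore $(n,1/2)$-connected.

**Theorem 14** *If one robot with two pebbles maps each of these noisy graphs within $T$ moves with probability at least $2/3$, then $T\ge e^{\eta n/8}/6$.*

**Proof:** A *frame with seam $j$* is a bijection $(i,b)\mapsto(i,b+f(i))$ from $G_0$ to $G_1$, where $f(i+1)-f(i)=[i=0]$ for all $i\ne j$. It preserves all labeled edges except those leaving column $j$. Each seam has two frames, given by $f$ and $f+1$.

We couple the runs in the two graphs, starting at $(0,0)$ and using the same robot coins and the same times of slips. While their sightings agree, the runs take the same actions, and corresponding objects occupy the same columns. An object *matches* if the current frame carries its position in $G_0$ to its position in $G_1$. A move is *loaded* if the robot carries a pebble during it.

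We choose a new frame at the start and at the end of every loaded slip. At such a time the pebbles occupy at most two columns, and at most one pebble is on the ground. Place the seam at cyclic distance at least $2z$ from both pebbles. Of the two frames, take one that matches the pebble on the ground, if there is one. At the start, take the one that matches the robot. After any slip, the robot is uniform on the two nodes of its column in each run. We couple these choices so that it matches.

Call the run *bad* once it contains $z$ consecutive moves without a slip, or $z$ moves without a slip that are consecutive among the loaded moves. This happens within $T$ moves with probability at most $2T(1-2\eta)^z\le2Te^{-\eta n/8}$.

Until then, each pebble has advanced fewer than $z$ columns since the last change of frame. It is therefore more than $z$ columns from the seam. The robot fails to match only if it has crossed the seam since its last slip, in which case it is within $z$ columns of the seam. So the robot matches whenever it shares a column with a pebble. By induction, all pebbles on the ground match and all sightings agree.

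The outputs therefore differ with probability at most $2Te^{-\eta n/8}$. This probability must be at least $1/3$. □

### 6.3 Limitations of a Team

Consider $k$ robots without pebbles. They start together, communicate freely, and always know which of them share a node. Different moves suffer independent noise. We show that a small amount of noise can strand the robots in separate combination locks.

**Theorem 15** *Let $k\ge1$, $\ell\ge15$ and $n=400k\ell$. There is a distribution on $(n,1/(50n))$-connected noisy graphs, with $n$ nodes and outdegree 2, that has the following property. For any algorithm for $k$ robots, the probability of visiting every node or mapping the graph within $T$ moves is at most $1/10+T\,2^{-\ell}$. Each move goes astray with probability at most $5/\ell$.*

**Proof:** Let $r=200k$. Arrange $r$ corridors and $r$ locks alternately in a ring, each with $\ell$ nodes. Both edges of a corridor node lead to the next node of the ring. Each lock has an independent uniformly random combination in $\{0,1\}^\ell$. At its $i$th node, the edge labeled by the $i$th bit leads to the next node of the ring, and the other edge leads to the entrance of the lock.

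Moves from lock nodes are reliable. A move from a corridor node slips with probability $5/\ell$ to the entrance of a uniformly random lock. The robots start at the first node of a corridor.

A corridor is passed without a slip with probability $(1-5/\ell)^\ell$, which lies between $1/500$ and $1/100$. Someone who knows the graph can walk to a corridor, slip to a desired lock with probability $5/(\ell r)=10/n$, and continue to any node of that lock or of the next corridor. This proves the claim about connectivity.

Call a lock *sealed* until robots have entered it twice. Modify the process so that the last forward edge of a sealed lock returns to its entrance. A robot in a sealed lock then stays there and meets nobody. So, while the lock is sealed, the team's behavior is independent of its combination. Given that a particular move is made in that sealed lock, it ends a spelling of the combination with probability at most $2^{-\ell}$. The two processes therefore differ within $T$ moves with probability at most $T2^{-\ell}$. We analyze the modified process.

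A *trip* begins when a robot starts at, or arrives at, the first node of a corridor. It ends when that robot enters a lock. Sample the slips of a trip when it begins, which fixes its destination. Call the trip a *repeat* if an earlier trip has the same destination. Each of the first $2k$ trips is a repeat with conditional probability at most $1/100+2k/r=1/50$. The expected number of repeats among them is at most $k/25$.

Every trip after the first $k$ is begun by a robot that leaves an unsealed lock. So if trip $2k+1$ begins, at least $k+1$ of the first $2k$ trips share their destination with another of these trips. More than $k/2$ of them are then repeats. By Markov's inequality, this has probability at most $2/25$.

Otherwise at most $2k$ locks are entered, and the team does not visit every node. Given the run, the combinations of the other locks are still uniform. An isomorphism between two graphs of this family preserves the cyclic sequence of combinations, so an output is correct for at most $r$ of them. It is therefore correct with probability at most $r2^{-198k\ell}<1/50$. Adding the three bounds proves the theorem. □

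By Theorems 11 and 13, one pebble suffices to visit every node of these graphs in polynomially many moves, and three suffice to map them. For a team of fixed size, Theorem 15 needs a noise rate of only $O(1/n)$.

## 7 Conclusions and Open Problems

With reliable moves, a second robot can do anything that a pebble can. With noise, a team can be scattered beyond recovery, while a pebble dropped at a random time is almost always found again. That one sighting carries enough information to learn any finite POMDP.

We have made no attempt to reduce the degree of our polynomials, and the true number of moves is open. In particular, we do not know the optimal exponent of $T$ in the regret of Theorem 10. Proposition 12 applies to general environments, so it leaves open whether noisy graphs can be mapped with polynomial computation as well as polynomially many moves. Finally, Theorem 15 shows that a team without pebbles needs $\Omega(n/\log n)$ members to explore in polynomially many moves. It would be interesting to know whether a nearly linear number always suffices.
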